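\documentclass[reqno,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\hat}{\widehat}
\newcommand{\FF}{\hat{\mathcal F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\seg}{seg}
\DeclareMathOperator{\Star}{star}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the optimality of hyper-sparse aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider the oracle inequality of Ga\"iffas and Lecu\'e, by which
  a convex combination of two functions from a dictionary of size $M$
  attains the optimal rate of aggregation. We give an elementary proof
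  that covers at once their three procedures, in both the bounded and
  the subgaussian case. The only probabilistic step is a Chernoff
  bound for the $M^3$ variables $(f-g)(Y-h)$, with $f,g,h$ in the
  dictionary. Since these are affine in each argument, the bound
  passes to convex hulls by averaging. No result of empirical process
  theory is used, and all constants are explicit.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

Given a dictionary $F=\{f_1,\ldots,f_M\}$ and $n$ observations, the
aim of aggregation is to predict almost as well as the best element of
$F$. The optimal residue has order $(\log M)/n$ \citep{Tsy03}, and no
procedure with values in $F$ attains it \citep{JRT08}. Theorem~1 of
\citet{GL09} shows that two elements of $F$ are enough. One first
discards the functions that do badly on half of the sample. One then
minimizes the empirical risk of the other half over segments joining
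the remaining functions. The theorem also covers minimization over
their convex hull, introduced by \citet{LM09}, and it allows unbounded
data.

The difficulty is to control the empirical risk uniformly over these
infinite sets, with an error proportional to their diameter. To do so,
\citet{GL09} combine symmetrization, Slepian's lemma, Dudley's
integral, Pisier's inequality and Adamczak's version of Talagrand's
inequality. They also need a separate estimate for empirical
distances, and they refer to \citet{LM09} for the preselection step.

Other analyses are known for related procedures. The star algorithm of
\citet{Aud07} also returns a combination of two functions, and is
optimal for bounded data. \citet{LRS15} study it through a geometric
inequality and offset Rademacher processes. \citet{KRV22} prove a
concentration inequality for such processes and deduce, for bounded
data, the optimality of the star and of a midpoint estimator; see also
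\citet{PZ21}. The argument closest to ours is in Section~2 of
\citet{Men17}. There the preselection rule is modified, the second
step is restricted to the finite set of midpoints, and the oracle
inequality is derived deterministically from three estimates, each
proved separately: one for the products $(f-g)(Y-g)$ and two for
distances.

In the present paper we keep the procedures of \citet{GL09} unchanged
and work with the products $(f-g)(Y-h)$, where the third function $h$
is free. A difference of losses is the sum of two such products, and a
squared distance is their difference. Moreover, a product built from
convex combinations is an average of products built from $F$. So a
single union bound controls risks, distances and convex hulls
together. This removes all the tools listed above, and no net, peeling
or conditioning takes their place. The whole proof consists of
Section~\ref{sec:proof} and the Chernoff bound of
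Appendix~\ref{sec:lemma}, and it quotes no outside result.

Several ingredients are borrowed. Paying for the fluctuations with the
gain at a midpoint is the idea of \citet{LM09}, adapted to the
star-shaped set by \citet{GL09}. The deterministic organization is
that of \citet{Men17}. Bounding a random quadratic form on the simplex
by its largest coefficient is a classical way to obtain the slow rate
$\sqrt{(\log M)/n}$, see \citet{JN00} and \citet{GR04}. What is new,
as far as we know, is that this bound, applied to the products above,
suffices for the whole theorem.

\subsection{The model}

Let $(X,Y),(X_1,Y_1),\ldots,(X_{2n},Y_{2n})$ be independent and
identically distributed in $\Omega\times\mathbb R$, and let $\mu$ be
the law of $X$.

\begin{assumption}\label{ass:model}
  We have $Y=f_0(X)+\varepsilon$, with $\E(\varepsilon|X)=0$ and
  $\E(\varepsilon^2|X)\le\sigma_\varepsilon^2$ almost surely.
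\end{assumption}

The risk of $f$ is $R(f)=\E(Y-f(X))^2$, and $\norm{f}^2=\E f(X)^2$.
When a function depends on the sample, such expectations are taken
over $(X,Y)$ only. The two halves of the sample are indexed by
$I_1=\{1,\ldots,n\}$ and $I_2=\{n+1,\ldots,2n\}$, and for $k=1,2$ we
put
\[
  R_{n,k}(f)=\frac1n\sum_{i\in I_k}(Y_i-f(X_i))^2,\qquad
  \norm{f}_{n,k}^2=\frac1n\sum_{i\in I_k}f(X_i)^2 .
\]
We denote by $f^F$ a minimizer of $R$ over $F$, and we use the norm
$\norm{U}_{\psi_2}=\inf\{t>0:\E e^{U^2/t^2}\le2\}$.

\section{Hyper-sparse aggregation}

\subsection{The procedures and their oracle inequality}

There is nothing to prove when $M=1$, so we take $M\ge2$.

\begin{assumption}\label{ass:tails}
  For some $b>0$, either
  \begin{equation}\label{eq:bounded}
    \max\Big(\norm{Y}_\infty,\ \max_{f\in F}\norm{f}_\infty\Big)\le b,
  \end{equation}
  or
  \begin{equation}\label{eq:subg}
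    \max\Big(\norm{\varepsilon}_{\psi_2},\
    \big\|\max_{f\in F}|f(X)-f_0(X)|\big\|_{\psi_2}\Big)\le b .
  \end{equation}
  In the second case it is understood that $n\ge2$, so that $\log n>0$.
\end{assumption}

\begin{definition}[\citealp{GL09}]\label{def:proc}
  Fix a confidence level $x>0$ and a constant $c>0$. Put
  \[
    \phi=b\sqrt{\frac{\log M+x}{n}}\ \text{ under \eqref{eq:bounded}},
    \qquad
    \phi=(\sigma_\varepsilon+b)\sqrt{\frac{(\log M+x)\log n}{n}}
    \ \text{ under \eqref{eq:subg}}.
  \]
  \begin{description}
  \item[(Preselection)] Let $\hat f$ minimize $R_{n,1}$ over $F$, and
    keep
    \begin{equation}\label{eq:presel}
      \hat F_1=\Big\{f\in F:\ R_{n,1}(f)\le R_{n,1}(\hat f)
      +c\max\big(\phi\norm{f-\hat f}_{n,1},\phi^2\big)\Big\}.
    \end{equation}
  \item[(Aggregation)] Let $\FF$ be the convex hull $\conv(\hat F_1)$,
    or the union $\seg(\hat F_1)$ of the segments with both ends in
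    $\hat F_1$, or the union $\Star(\hat f,\hat F_1)$ of the segments
    from $\hat f$ to a point of $\hat F_1$. The aggregate $\tilde f$
    is a minimizer of $R_{n,2}$ over $\FF$.
  \end{description}
\end{definition}

With the last two choices, $\tilde f$ has at most two non-zero
coefficients.

\begin{theorem}\label{thm:main}
  Grant Assumptions~\ref{ass:model} and~\ref{ass:tails}. Take $c\ge34$
  under \eqref{eq:bounded} and $c\ge68$ under \eqref{eq:subg}. With
  probability at least $1-2e^{-x}$, all three aggregates of
  Definition~\ref{def:proc} satisfy
  \[
    R(\tilde f)\le\min_{f\in F}R(f)+7c^2\phi^2 .
  \]
\end{theorem}

Since $\log M+x\le(1+x)(\log M)/\log2$, the residue is at most
\[
  11c^2b^2\,\frac{(1+x)\log M}{n}\ \text{ under \eqref{eq:bounded}},
  \qquad
  11c^2(\sigma_\varepsilon+b)^2\,\frac{(1+x)\log M\log n}{n}
  \ \text{ under \eqref{eq:subg}}.
\]
These are the two assertions of Theorem~1 in \citet{GL09}, where the
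second is stated with probability $1-4e^{-x}$.

\begin{remark}
  The original theorem leaves $c$ unspecified. A remark following it
  suggests $c=4(1+9b)$ under \eqref{eq:bounded}, and $c=c_1(1+b)$
  under \eqref{eq:subg}, where $c_1$ is a large enough absolute
  constant. Theorem~\ref{thm:main} covers the second value for
  $c_1\ge68$, and the first for $b\ge5/6$. Some restriction on $b$ is
  needed for the first value, see Section~\ref{sec:examples}.
\end{remark}

\begin{remark}
  The proof uses only that $\FF$ lies in $\conv(\hat F_1)$ and
  contains the midpoints $(\hat f+f)/2$, $f\in\hat F_1$. It does not
  use the independence of the two halves either, so both steps may be
  run on the same sample. In particular it applies to midpoint
  estimators of the kind studied in \citet{KRV22}, for the square
  loss.
\end{remark}

\subsection{Necessity of the logarithm and of a lower bound on $c$}
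\label{sec:examples}

The following two examples play no role in the proof.

First, no procedure can avoid the factor $\log n$ under
\eqref{eq:subg}. Take $\mu(A)=1/n$, $F=\{\pm\frac b2\sqrt{\log
  n}\,\ind_A\}$, $f_0\in F$ and $\varepsilon=0$, so that
\eqref{eq:subg} holds. With probability $(1-1/n)^{2n}\ge1/16$ the
sample misses $A$, and then the data are the same for both choices of
$f_0$. For one of these choices, a given procedure therefore has
excess risk at least $b^2(\log n)/(4n)$ with probability at least
$1/32$. The example also shows that \eqref{eq:subg} does not make the
$L^4$ and $L^2$ norms of differences comparable. Such a comparison is
invoked in the proof of Corollary~1 in the 2009 preprint of
\citet{GL09}; we use a truncation instead.

Second, the oracle inequality fails under \eqref{eq:bounded} if
$c<4\sqrt2$, hence for $c=4(1+9b)$ with $b$ small. Take $Y=-b$,
$X\in\{-1,1\}$ with mean $n^{-1/2}$, and $F=\{f_+,f_-\}$ with
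$f_\pm(X)=b(1-\eta\pm\eta X)$ and $0<\eta<1$. Then $|f_+-f_-|=2b\eta$
and $(Y-f_+(X))^2-(Y-f_-(X))^2=4b^2\eta(2-\eta)X$, so $f_+$ has excess
risk of order $n^{-1/2}$. By the central limit theorem, as
$n\to\infty$,
\[
  \P\big[\hat F_1=\{f_+\}\big]\longrightarrow
  \P\Big[N(0,1)>1+\frac{c\sqrt{\log2+x}}{4-2\eta}\Big],
\]
and this limit exceeds $2e^{-x}$ when $\eta$ is small and $x$ is
large.

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tau=c\phi$. For $f,g,h\in\conv(F)$ and $k=1,2$, define
\[
  \Delta_k(f,g,h)=\frac1n\sum_{i\in I_k}(f-g)(X_i)\,(Y_i-h(X_i))
  -\E\big[(f-g)(X)\,(Y-h(X))\big].
\]
By a Chernoff bound and a union bound (Lemma~\ref{lem:chernoff} in
Appendix~\ref{sec:lemma}), with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:event}
  |\Delta_k(f,g,h)|\le\frac\tau4\max(\norm{f-g},\tau)
  \qquad\text{for all }f,g,h\in F\text{ and }k=1,2 .
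\end{equation}
Fix a sample satisfying \eqref{eq:event}. The rest of the argument is
deterministic. We measure risks relative to $\hat f$, writing
\[
  L(g)=R(g)-R(\hat f),\qquad L_k(g)=R_{n,k}(g)-R_{n,k}(\hat f).
\]

\emph{Convex combinations.} Let $a\ge\tau$, and let
$g=\sum_j\theta_jf_j$ be a convex combination of elements of $F$ with
$\norm{f_j-\hat f}\le a$. By \eqref{eq:event}, the averages
\[
  \Delta_k(g,\hat f,\hat f)=\sum_j\theta_j\Delta_k(f_j,\hat f,\hat f)
  \quad\text{and}\quad
  \Delta_k(g,\hat f,g)=\sum_{j,l}\theta_j\theta_l\Delta_k(f_j,\hat f,f_l)
\]
are at most $\tau a/4$ in absolute value. The products $(g-\hat
f)(Y-\hat f)$ and $(g-\hat f)(Y-g)$ have sum $(Y-\hat f)^2-(Y-g)^2$
and difference $(g-\hat f)^2$. Therefore
\begin{equation}\label{eq:key}
  |L_k(g)-L(g)|\le\frac{\tau a}2,\qquad
  \Big|\norm{g-\hat f}_{n,k}^2-\norm{g-\hat f}^2\Big|
  \le\frac{\tau a}2\le\frac{a^2}2 .
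\end{equation}
Now let $\bar f$ maximize $\norm{f-\hat f}$ over $f\in\hat F_1$, and
put
\[
  d=\max(\norm{\bar f-\hat f},\tau),\qquad m=(\hat f+\bar f)/2\in\FF .
\]
Then \eqref{eq:key} holds with $a=d$ for every $g\in\conv(\hat F_1)$.

\emph{The oracle.} We claim that $a:=\norm{f^F-\hat f}$ is at most
$d$. This is clear if $a\le\tau$. Otherwise \eqref{eq:key} applies to
$g=f^F$, and since $L(f^F)\le0$ its two parts give
\[
  L_1(f^F)\le\tau a/2\le\tau\norm{f^F-\hat f}_{n,1}.
\]
Hence $f^F\in\hat F_1$ by \eqref{eq:presel}, and the claim follows. As
$L_1(f^F)\ge0$ by the choice of $\hat f$, inequality \eqref{eq:key}
with $d$ in place of $a$ yields
\begin{equation}\label{eq:oracle}
  -L(f^F)\le\tau d/2 .
\end{equation}

\emph{The midpoint.} We have $\norm{\bar f-\hat f}_{n,1}\le3d/2$ by
\eqref{eq:key}, and $\phi\le\tau\le d$. So \eqref{eq:presel} gives
$L_1(\bar f)\le3\tau d/2$, and then \eqref{eq:key} gives $L(\bar
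f)\le2\tau d$. By the parallelogram identity,
\begin{equation}\label{eq:mid}
  L(m)=\frac{L(\bar f)}2-\frac{\norm{\bar f-\hat f}^2}4
  \le\tau d-\frac{d^2-\tau^2}4 .
\end{equation}

\emph{The aggregate.} Since $L_2(\tilde f)\le L_2(m)$, inequality
\eqref{eq:key} applied to $\tilde f$ and to $m$ gives $L(\tilde f)\le
L(m)+\tau d$. Combining this with \eqref{eq:oracle} and
\eqref{eq:mid},
\[
  R(\tilde f)-R(f^F)=L(\tilde f)-L(f^F)
  \le\frac{10\tau d-d^2+\tau^2}4
  =\frac{26\tau^2-(d-5\tau)^2}4\le7\tau^2 .\qedhere
\]
\end{proof}

\appendix

\section{A technical lemma}\label{sec:lemma}

What follows is the usual proof of Bernstein's inequality, with a
truncation to cover the subgaussian case.

\begin{lemma}\label{lem:chernoff}
  Under the assumptions of Theorem~\ref{thm:main}, the event
  \eqref{eq:event} has probability at least $1-2e^{-x}$.
\end{lemma}

\begin{proof}
Let $W=\max_{f\in F}|Y-f(X)|$. Put $B=2b$ under \eqref{eq:bounded} and
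$B=4b\sqrt{\log n}$ under \eqref{eq:subg}. In both cases,
\begin{equation}\label{eq:B}
  \tau\ge17B\sqrt{\frac{\log M+x}n}
  \qquad\text{and}\qquad
  \E\big[e^{W^2/(4B^2)}\ind_{W>B}\big]\le\frac1n .
\end{equation}
The first inequality comes from the choice of $c$. The second is
trivial under \eqref{eq:bounded}, where $W\le B$. Under
\eqref{eq:subg} we have $\norm{W}_{\psi_2}\le2b$ and $B^2\ge2b^2$. On
$\{W>B\}$, therefore,
\[
  \frac{W^2}{4B^2}\le\frac{W^2}{8b^2}
  \le\frac{W^2}{4b^2}-\frac{B^2}{8b^2}=\frac{W^2}{4b^2}-2\log n,
\]
and the expectation is at most $2/n^2\le1/n$.

Fix $f,g,h\in F$ and $k\in\{1,2\}$, and put
\[
  Z=(f-g)(X)\,(Y-h(X)),\qquad a=\max(\norm{f-g},\tau),\qquad
  \lambda=\frac{\tau}{8B^2a}.
\]
Since $|Z|\le W|(f-g)(X)|\le2W^2$, we have $|\lambda Z|\le
W^2/(4B^2)$. On $\{W\le B\}$ we use $e^u\le1+u+u^2$, valid for
$|u|\le1$. On $\{W>B\}$ we use $e^u\le1+u+e^{|u|}$, valid for all $u$.
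This gives
\[
  e^{\lambda Z}\le1+\lambda Z+\lambda^2B^2(f-g)^2(X)
  +e^{W^2/(4B^2)}\ind_{W>B},
\]
so that $\E e^{\lambda Z}\le\exp(\lambda\E Z+\lambda^2B^2a^2+1/n)$ by
\eqref{eq:B}. By independence and Markov's inequality,
\[
  \P\Big[\Delta_k(f,g,h)>\frac{\tau a}4\Big]
  \le\exp\Big(1+n\lambda^2B^2a^2-\frac{n\lambda\tau a}4\Big)
  =\exp\Big(1-\frac{n\tau^2}{64B^2}\Big)\le\frac{e^{-x}}{M^3}.
\]
In the last step we used \eqref{eq:B}, together with $17^2/64\ge9/2$
and $\frac32\log M\ge1$. We conclude by a union bound over the $2M^3$
choices of $(f,g,h,k)$. It also covers the lower deviations, because
$\Delta_k(g,f,h)=-\Delta_k(f,g,h)$.
\end{proof}

\begin{thebibliography}{11}

\bibitem[Audibert(2007)]{Aud07}
\textsc{Audibert, J.-Y.} (2007).
Progressive mixture rules are deviation suboptimal.
In \textit{Advances in Neural Information Processing Systems} \textbf{20}.

\bibitem[Ga\"iffas and Lecu\'e(2009)]{GL09}
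\textsc{Ga\"iffas, S.} and \textsc{Lecu\'e, G.} (2009).
Hyper-sparse optimal aggregation. arXiv:0912.1618. Revised version in
\textit{J. Mach. Learn. Res.} \textbf{12} (2011) 1813--1833. Numbering
refers to the preprint.

\bibitem[Greenshtein and Ritov(2004)]{GR04}
\textsc{Greenshtein, E.} and \textsc{Ritov, Y.} (2004).
Persistence in high-dimensional linear predictor selection and the
virtue of overparametrization. \textit{Bernoulli} \textbf{10} 971--988.

\bibitem[Juditsky and Nemirovski(2000)]{JN00}
\textsc{Juditsky, A.} and \textsc{Nemirovski, A.} (2000).
Functional aggregation for nonparametric regression.
\textit{Ann. Statist.} \textbf{28} 681--712.

\bibitem[Juditsky et~al.(2008)]{JRT08}
\textsc{Juditsky, A.}, \textsc{Rigollet, P.} and \textsc{Tsybakov, A.~B.} (2008).
Learning by mirror averaging. \textit{Ann. Statist.} \textbf{36} 2183--2206.

\bibitem[Kanade et~al.(2022)]{KRV22}
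\textsc{Kanade, V.}, \textsc{Rebeschini, P.} and
\textsc{Va\v{s}kevi\v{c}ius, T.} (2022).
Exponential tail local Rademacher complexity risk bounds without the
Bernstein condition. arXiv:2202.11461.

\bibitem[Lecu\'e and Mendelson(2009)]{LM09}
\textsc{Lecu\'e, G.} and \textsc{Mendelson, S.} (2009).
Aggregation via empirical risk minimization.
\textit{Probab. Theory Related Fields} \textbf{145} 591--613.

\bibitem[Liang et~al.(2015)]{LRS15}
\textsc{Liang, T.}, \textsc{Rakhlin, A.} and \textsc{Sridharan, K.} (2015).
Learning with square loss: localization through offset Rademacher
complexity. In \textit{COLT}. arXiv:1502.06134.

\bibitem[Mendelson(2017)]{Men17}
\textsc{Mendelson, S.} (2017).
On aggregation for heavy-tailed classes.
\textit{Probab. Theory Related Fields} \textbf{168} 641--674. arXiv:1502.07097.

\bibitem[Puchkin and Zhivotovskiy(2021)]{PZ21}
\textsc{Puchkin, N.} and \textsc{Zhivotovskiy, N.} (2021).
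Exponential savings in agnostic active learning through abstention.
In \textit{COLT}. arXiv:2102.00451.

\bibitem[Tsybakov(2003)]{Tsy03}
\textsc{Tsybakov, A.~B.} (2003).
Optimal rates of aggregation. In \textit{Learning Theory and Kernel
Machines}, Lecture Notes in Artificial Intelligence \textbf{2777}
303--313. Springer.

\end{thebibliography}

\end{document}
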